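\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\allowdisplaybreaks[4]
\usepackage{ntheorem}
\theorembodyfont{\upshape}
\theoremheaderfont{\it}
\theoremseparator{:}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem*{proof}{\indent Proof}
\newtheorem{remark}{\indent Remark}
\newtheorem{corollary}{\indent Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\gth}{\gamma_{\mathrm{th}}}

\begin{document}

\title{A Short Convergence Proof for Digital and Analog Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem of Yao, Xu, Yang, You, Bennis, and Poor for wireless federated learning (FL). A single recursion covers both digital and analog transmission. One application of the Cauchy--Schwarz inequality separates the channel from the data, and one conditioning step replaces the Laplace-transform calculation behind the analog bound. The digital bound is obtained for every stated learning rate, and so is the analog bound whenever its distortion parameter is at least $1/3$. For smaller distortion, the stated range of learning rates can be too wide, and the same proof covers exactly the rates for which the bound is true. We also show that the analog noise constant is correct when the noise power refers to the whole received vector, and that it must be multiplied by the model dimension when the power refers to each entry.
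\end{abstract}

\section{Introduction}
In wireless federated learning (FL), a parameter server (PS) trains a model from gradients that reach it over an unreliable uplink. A digital uplink rounds the gradients and loses packets. An analog uplink sums them in the air, often by truncated channel inversion \cite{zhu}, and suffers from noise and imperfect channel state information (CSI). Yao \emph{et al.} \cite[Theorem~1]{src} bounded the optimality gap of both schemes and based their comparison on these bounds. The same bounds appear in the extended version \cite[Theorems~1 and~2]{jrn}.

The proof in \cite{src} splits the error into several nested terms, estimates them scheme by scheme, and imports results from four other papers. Its heaviest ingredient is the variance of the analog distortion. This is derived in \cite[Appendix~B]{csi} from the joint moment generating function of two quadratic forms, using a double inverse Laplace transform, residues, and integral tables.

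Short mean-square arguments are standard for stochastic gradient descent with unit-mean random weights \cite{gower,kr}. Wireless versions include the analysis of unbiased aggregation in \cite[Appendix~F]{dahl} and the joint treatment of digital and analog uplinks in \cite{abrar}, which uses projected iterates and bounded gradients. Such arguments still need the channel moments as an input, and their constants differ from those of \cite{src}. For example, the general estimate \cite[Proposition~2]{kr} involves the largest second moment of the weights, whereas \cite{src} requires their average.

In this paper, we keep the standard mean-square recursion and shorten what goes into it. The channel moments follow by conditioning on the channel estimate. The aggregation error is bounded by a channel factor times a data factor, a use of the Cauchy--Schwarz inequality that appears for deterministic weights in \cite[Lemma~3]{nova}. The data factor is bounded through function values as in \cite{kr}, and the mean step is handled by the classical contraction of gradient descent \cite{ryu}. None of these tools is new, and we prove each estimate that we use. Together they give a complete proof in a few displays, halve the heterogeneity term, and determine the exact range of the analog bound.

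\section{Federated Learning Model}
We use the model of \cite{src}. There are $K$ devices with local losses $F_k:\mathbb{R}^d\to\mathbb{R}$ and weights $\alpha_k\geq0$ that sum to one. The global loss is $F=\sum_k\alpha_kF_k$. The minimizers of $F$ and $F_k$ are $\bw^*$ and $\bw_k^*$.

In round $m$, device $k$ computes $\bg_m^k=\nabla F_k(\tilde{\bw}_m)$. The PS selects $N$ devices at random. Let $\chi_k\in\{0,1\}$ indicate that device $k$ is selected, and put $r_k=\E[\chi_k]>0$. From the uplink the PS forms an estimate $\hat{\bg}_m$ and sets
\begin{align}
\tilde{\bw}_{m+1}=\tilde{\bw}_m-\eta\hat{\bg}_m,
\end{align}
where $\eta>0$ and $\E\|\tilde{\bw}_0\|^2<\infty$. The selection, fading, rounding, and noise of a round are independent of one another and of the past. No independence across devices is needed.

\section{Uplink Transmission Methods}
\subsection{Digital Transmission Method}
A device divides the range of the moduli of its gradient entries into $2^b-1$ intervals of equal length $\Delta$. The quantizer $\mathcal{Q}$ keeps each sign. It rounds a modulus $x\in[\tau,\tau+\Delta]$ up with probability $(x-\tau)/\Delta$, and down otherwise. As in \cite{src}, $\phi(b)$ is a constant that bounds $d\Delta^2/4$ for all local gradients in the rounds considered.

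The packet of device $k$ arrives with probability $p_k>0$. Let $\xi_{k,\text{D}}=1/p_k$ if it arrives and $\xi_{k,\text{D}}=0$ otherwise. The estimate is
\begin{align}\label{estd}
\hat{\bg}_{m,\text{D}}=\sum_k\frac{\alpha_k\chi_k\xi_{k,\text{D}}}{r_k}\mathcal{Q}(\bg_m^k).
\end{align}

\subsection{Analog Transmission Method}
Device $k$ has path loss $L_k$ and fading $h_k=\rho\hat h_k+\sqrt{1-\rho^2}\,v_k$. Here $\rho\in(0,1]$, and the estimate $\hat h_k$ and the error $v_k$ are independent $\mathcal{CN}(0,1)$ variables. A selected device transmits only if $|\hat h_k|^2\geq\gth$, where $\gth>0$. It then sends $\beta_k\bg_m^k$ with
\begin{align}
\beta_k=\frac{\zeta e^{\gth}\alpha_k\hat h_k^*}{\rho r_kL_k|\hat h_k|^2},\quad
\frac{1}{\zeta^2}=\frac{\gamma^2e^{2\gth}}{P_{\max}\rho^2\gth}\max_j\frac{\alpha_j^2}{r_j^2L_j^2}.
\end{align}
This scaling ensures $\|\beta_k\bg_m^k\|^2\leq P_{\max}$ whenever $\|\bg_m^k\|\leq\gamma$. The PS receives the faded sum plus circularly symmetric white Gaussian noise $\bz_m$ of total power $P_z=\E\|\bz_m\|^2$. It takes the real part and divides by $\zeta$, which gives
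\begin{align}
\hat{\bg}_{m,\text{A}}&=\sum_k\frac{\alpha_k\chi_k\xi_{k,\text{A}}}{r_k}\bg_m^k+\frac{\Re\{\bz_m\}}{\zeta},\label{esta}\\
\xi_{k,\text{A}}&=e^{\gth}\bigg(1+\frac{\sqrt{1-\rho^2}}{\rho}\frac{\Re\{v_k^*\hat h_k\}}{|\hat h_k|^2}\bigg)\mathbf{1}_{\{|\hat h_k|^2\geq\gth\}}.\label{xi}
\end{align}

\subsection{A Unified Form for Both Methods}
Put $X_k=\chi_k\xi_k/r_k$, where $\xi_k$ is the distortion of the scheme in use. Both (\ref{estd}) and (\ref{esta}) have the form
\begin{align}\label{unified}
\hat{\bg}_m=\sum_k\alpha_kX_k\bg_m^k+\bn,
\end{align}
with $\bn=\sum_k\alpha_kX_k(\mathcal{Q}(\bg_m^k)-\bg_m^k)$ and $\bn=\Re\{\bz_m\}/\zeta$, respectively. Each scheme enters the analysis only through a pair $(g,\sigma^2)$, defined by
\begin{align}
g_{\text{D}}&=\sum_k\frac{\alpha_k}{p_kr_k},&\sigma_{\text{D}}^2&=\phi(b)g_{\text{D}},\label{pard}\\
g_{\text{A}}&=c\sum_k\frac{\alpha_k}{r_k}-1,&\sigma_{\text{A}}^2&=\frac{P_z}{2\zeta^2}.\label{para}
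\end{align}
Here, with $\mathrm{E}_1(x)=\int_x^\infty t^{-1}e^{-t}\,\mathrm{d}t$,
\begin{align}
c=e^{\gth}+\frac{1-\rho^2}{2\rho^2}\mathrm{E}_1(\gth)e^{2\gth}.
\end{align}
Note that $g_{\text{D}}\geq1$ and $g_{\text{A}}\geq e^{\gth}-1>0$.

For bandwidth $B$ and noise density $N_0$, the analog noise constant of \cite{src} is
\begin{align}
\varphi=\frac{BN_0\gamma^2e^{2\gth}}{2P_{\max}\rho^2\gth}\max_k\frac{\alpha_k^2}{r_k^2L_k^2}=\frac{BN_0}{2\zeta^2}.
\end{align}
Thus $\sigma_{\text{A}}^2=\varphi$ when $P_z=BN_0$, which is how the noise is evaluated in \cite[Appendix~C]{csi}. If the covariance $BN_0\mathbf{I}$ written in \cite{src} is taken literally, then $\sigma_{\text{A}}^2=d\varphi$. Our proof covers both conventions.

\section{Convergence Analysis}
\subsection{Preliminaries}
We keep three of the assumptions of \cite{src}.

\emph{Assumption 1}: Every $F_k$ is $\mu$-strongly convex.

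\emph{Assumption 2}: Every $F_k$ has an $L$-Lipschitz gradient.

\emph{Assumption 3}: $\|\bw_k^*-\bw^*\|\leq\delta$ for every $k$.

The remaining assumption of \cite{src} bounds all sample gradients by $\gamma$. On the whole of $\mathbb{R}^d$ this contradicts strong convexity \cite{nguyen}, so we drop it. Here $\gamma$ is only the design constant that fixes $\zeta$.

The first lemma contains everything we need about the uplink.

\begin{lemma}\label{lem1}
In both schemes, conditionally on the past, $\E[X_k]=1$, $\E[\bn\mid X_1,\ldots,X_K]=\mathbf{0}$, and
\begin{align}
\sum_k\alpha_k\E\left[(X_k-1)^2\right]\leq g,\qquad\E\|\bn\|^2\leq\sigma^2.
\end{align}
\end{lemma}

\begin{proof}
In the digital case, $\E[X_k]=1$ and $\E[X_k^2]=1/(p_kr_k)$, so the sum equals $g_{\text{D}}-1$. Each rounding error is independent of the weights, with mean zero and variance $(x-\tau)(\tau+\Delta-x)\leq\Delta^2/4$. Hence $\bn$ is conditionally centered, and convexity of $\|\cdot\|^2$ gives $\E\|\bn\|^2\leq\sum_k\alpha_k\E[X_k^2]\phi(b)=\sigma_{\text{D}}^2$.

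In the analog case, condition on $\hat h_k$ and put $t=|\hat h_k|^2$. Then $\Re\{v_k^*\hat h_k\}/t$ has mean zero and variance $1/(2t)$. Since $t$ has density $e^{-t}$, (\ref{xi}) gives $\E[\xi_{k,\text{A}}]=1$ and
\begin{align}\label{moment}
\E[\xi_{k,\text{A}}^2]=e^{2\gth}\int_{\gth}^\infty\Big(1+\frac{1-\rho^2}{2\rho^2t}\Big)e^{-t}\,\mathrm{d}t=c.
\end{align}
So $\E[X_k]=1$ and $\E[X_k^2]=c/r_k$, and the sum equals $g_{\text{A}}$. The noise is centered and independent of the weights, and its real part carries half of its power. \hfill$\square$
\end{proof}

The second lemma contains everything we need about the losses.

\begin{lemma}\label{lem2}
Let $\kappa=\max\{|1-\eta\mu|,|1-\eta L|\}$. For every $\bw$, with $\be=\bw-\bw^*$,
\begin{align}
\|\be-\eta\nabla F(\bw)\|&\leq\kappa\|\be\|,\label{contr}\\
\sum_k\alpha_k\|\nabla F_k(\bw)\|^2&\leq L^2\left(\|\be\|^2+\delta^2\right).\label{data}
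\end{align}
\end{lemma}

\begin{proof}
The map $\bw\mapsto\bw-\eta\nabla F(\bw)$ fixes $\bw^*$. If $F$ is $C^2$, its Jacobian is symmetric with eigenvalues in $[1-\eta L,1-\eta\mu]$, so the map is $\kappa$-Lipschitz. The Lipschitz bound extends to general $F$ by mollification, which preserves $\mu$ and $L$. This proves (\ref{contr}).

A gradient step with step size $1/L$ lowers $F_k$ by at least $\|\nabla F_k(\bw)\|^2/(2L)$. Hence $\|\nabla F_k(\bw)\|^2\leq2L(F_k(\bw)-F_k(\bw_k^*))$, and the left side of (\ref{data}) is at most
\begin{align*}
2L\big(F(\bw)-F(\bw^*)\big)+2L\sum_k\alpha_k\big(F_k(\bw^*)-F_k(\bw_k^*)\big).
\end{align*}
By smoothness at the minimizers, these two terms are at most $L^2\|\be\|^2$ and $L^2\delta^2$. \hfill$\square$
\end{proof}

\subsection{Convergence Bound and Detailed Comparison}

\begin{theorem}\label{thm}
Let \emph{Assumptions 1--3} hold, let $(g,\sigma^2)$ be given by (\ref{pard}) or (\ref{para}), and let $0<\eta\leq\frac{\mu}{2L^2g}$. In the analog case with $g<1/3$, suppose also that
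\begin{align}\label{cond}
\eta L^2(1-g)\leq2L-\mu.
\end{align}
Then, with $q=1-\eta\mu+2\eta^2L^2g$, for every $m\geq0$,
\begin{align}\label{bound}
\E[F(\tilde{\bw}_{m+1})]-F(\bw^*)\leq{}&\frac{L}{2}q^{m+1}\E\|\tilde{\bw}_0-\bw^*\|^2\nonumber\\
&+\frac{\eta(L\sigma^2+2L^3\delta^2g)}{2\mu-4\eta L^2g}.
\end{align}
The fraction is read as $+\infty$ when its denominator vanishes. The bound also holds with $L^3\delta^2$ in place of $2L^3\delta^2$.
\end{theorem}

\begin{proof}
See the Appendix. \hfill$\square$
\end{proof}

Substituting $(g_{\text{D}},\phi(b)g_{\text{D}})$ and $(g_{\text{A}},\varphi)$ in (\ref{bound}) gives the two inequalities of \cite[Theorem~1]{src}. Letting $m\to\infty$ bounds the limiting gap by the quantities in \cite[Corollary~1]{src}, with the heterogeneity term halved.

\begin{corollary}
If the hypotheses of \emph{Theorem~\ref{thm}} hold in all rounds and $\eta<\frac{\mu}{2L^2g}$, then
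\begin{align}
\limsup_{m\to\infty}\E[F(\tilde{\bw}_m)]-F(\bw^*)\leq\frac{\eta(L\sigma^2+L^3\delta^2g)}{2\mu-4\eta L^2g}.
\end{align}
\end{corollary}

\subsubsection{Comparison of the Statements}
Condition (\ref{cond}) is absent from \cite{src}. It never concerns the digital scheme. It does not concern the analog scheme when $\gth\geq\ln(4/3)$, which includes the default value $\gth=0.5$ in the experiments of \cite{src}. It also holds whenever $\eta\leq1/L$. Section~\ref{sec:ex} gives a counterexample for every case in which (\ref{cond}) fails and the bound is finite, so the condition cannot be weakened.

\subsubsection{Comparison of the Proofs}
Table~\ref{tab} lists the steps that have been replaced. The largest saving is in the analog case, where (\ref{moment}) removes the need for a joint distribution. The digital case then needs no convergence argument of its own.

\begin{table}[!t]
\renewcommand\arraystretch{1.15}
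\centering
\caption{Ingredients of the Two Proofs}\label{tab}
\begin{tabular}{|m{1.5cm}|m{3.2cm}|m{2.6cm}|}
\hline
Step & In \cite{src} and \cite{csi} & Here\\
\hline
Analog moments & Joint generating function, double Laplace inversion, residues, integral tables & One conditioning, (\ref{moment})\\
\hline
Aggregation error & Split into transmission and dispersion terms, the first treated per scheme & One inequality for both schemes, (\ref{cs})\\
\hline
Imported results & From four other papers & None\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The estimates displayed in the appendix of \cite{src} add up to the analog bound with $g_{\text{A}}+1$ in place of $g_{\text{A}}$, because the dispersion term restores the subtracted one. Our proof has no such term. Moreover, (\ref{cs}) leaves the squared gradients with their original weights $\alpha_k$, so that the local losses add up to $F$ in \emph{Lemma~\ref{lem2}}. This avoids the factor two in $\|\nabla F_k\|^2\leq2L^2(\|\be\|^2+\delta^2)$ and is the reason the proof reaches the exact range (\ref{cond}).
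\end{remark}

\section{Analytical Examples}\label{sec:ex}
One example shows that both qualifications of the analog bound are necessary. Fix $0<\mu\leq L$, $g>0$, and $0<\eta<\frac{\mu}{2L^2g}$, so that $q<1$. Take $K=N=1$, $\rho=1$, and $\gth=\ln(1+g)$, which gives $g_{\text{A}}=g$. Let the device hold one sample with loss $\frac{L}{2}\|\bw\|^2$. \emph{Assumptions 1--3} hold with $\delta=0$.

From a deterministic start, $\tilde{\bw}_1=(1-\eta LX_1)\tilde{\bw}_0-\eta\bn$, so
\begin{align}\label{exact}
\E\|\tilde{\bw}_1\|^2=\big((1-\eta L)^2+\eta^2L^2g\big)\|\tilde{\bw}_0\|^2+\eta^2\sigma_{\text{A}}^2.
\end{align}
At $m=0$, the analog bound of \cite{src} asserts that
\begin{align}\label{claim}
\E\|\tilde{\bw}_1\|^2\leq q\|\tilde{\bw}_0\|^2+\frac{\eta^2\varphi}{1-q}.
\end{align}
In both cases below, the only gradient evaluated has norm at most $\gamma$, so the power constraint is met.

First, suppose that (\ref{cond}) fails. Equivalently, the coefficient of $\|\tilde{\bw}_0\|^2$ in (\ref{exact}) exceeds $q$. Take $\|\tilde{\bw}_0\|=\gamma/L$. Since $\varphi\to0$ as $P_{\max}\to\infty$, (\ref{claim}) is false for large $P_{\max}$, even with $d\varphi$ in place of $\varphi$. For instance, $\mu=L=1$, $g=1/16$, and $\eta=4$ satisfy the learning-rate condition of \cite{src}. They give $q=-1$, so the asserted bound on a nonnegative quantity becomes negative.

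Second, suppose that each noise entry has variance $BN_0$, and take $\tilde{\bw}_0=\mathbf{0}$. Then (\ref{exact}) equals $\eta^2d\varphi$, which violates (\ref{claim}) as soon as $d>1/(1-q)$. Under this convention the factor $d$ cannot be omitted.

\section{Conclusion}
We proved the digital and analog convergence bounds of \cite{src} from two moments of the aggregation weights, two elementary facts about the losses, and one Cauchy--Schwarz step. With the noise normalization made explicit, the argument covers every stated learning rate for which the bounds are true, and it needs no bound on the sample gradients beyond the definition of $\phi(b)$.

\appendices
\section{Proof of Theorem \ref{thm}}
Write $\be_m=\tilde{\bw}_m-\bw^*$ and $\mathbf{u}=\sum_k\alpha_k(X_k-1)\bg_m^k$, and let $\E_m$ denote expectation given the past. By (\ref{unified}),
\begin{align*}
\be_{m+1}=\big(\be_m-\eta\nabla F(\tilde{\bw}_m)\big)-\eta\mathbf{u}-\eta\bn.
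\end{align*}
By \emph{Lemma~\ref{lem1}}, the three terms are orthogonal under $\E_m$. The Cauchy--Schwarz inequality gives
\begin{align}\label{cs}
\|\mathbf{u}\|^2\leq\Big(\sum_k\alpha_k(X_k-1)^2\Big)\Big(\sum_k\alpha_k\|\bg_m^k\|^2\Big),
\end{align}
and the second factor is determined by the past. \emph{Lemmas~\ref{lem1}} and \emph{\ref{lem2}} therefore yield
\begin{align}\label{rec}
\E_m\|\be_{m+1}\|^2\leq{}&(\kappa^2+\eta^2L^2g)\|\be_m\|^2\nonumber\\
&+\eta^2(\sigma^2+L^2\delta^2g).
\end{align}

We claim that $\kappa^2+\eta^2L^2g\leq q$, that is,
\begin{align}\label{rate}
(1-\eta s)^2\leq1-\eta\mu+\eta^2L^2g\quad\text{for }s\in\{\mu,L\}.
\end{align}
For $s=L$, this is (\ref{cond}) rearranged. Condition (\ref{cond}) is assumed when $g<1/3$, and for $g\geq1/3$ it follows from $\eta L^2(1-g)\leq2\eta L^2g\leq\mu\leq2L-\mu$. For $s=\mu$, the left side of (\ref{rate}) is at most $1-\eta\mu$ if $\eta\mu\leq1$, and at most $(1-\eta L)^2$ otherwise. This proves the claim, and in particular $q\geq0$.

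If $\eta=\frac{\mu}{2L^2g}$, the bound is infinite. Otherwise $1-q=\eta(\mu-2\eta L^2g)>0$, and taking expectations in (\ref{rec}) and iterating gives
\begin{align*}
\E\|\be_{m+1}\|^2\leq q^{m+1}\E\|\be_0\|^2+\frac{\eta(\sigma^2+L^2\delta^2g)}{\mu-2\eta L^2g}.
\end{align*}
Since $F(\tilde{\bw}_{m+1})-F(\bw^*)\leq\frac{L}{2}\|\be_{m+1}\|^2$, this proves (\ref{bound}) with $L^3\delta^2$ in place of $2L^3\delta^2$, and hence also as stated. \hfill$\square$

\end{document}
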